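# How many ∗-moments determine a generic non-autonomous linear system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ∗-Lanczos algorithm of Giscard and Pozza turns the first $2n-1$ ∗-moments of a time-dependent $N\times N$ matrix into a tridiagonal matrix of size $n$. For a constant matrix, $2N-1$ moments are needed to recover the system. We show that generic time dependence lowers this number by a constant factor. For $N\ge3$, consider the least number of ∗-moments that determine a generic smooth $N\times N$ matrix, among all smooth matrices of that size and up to a constant similarity. This number differs by at most one from $2N-\lfloor\sqrt{(N-1)^2+(N-2)^2}\rfloor$, and so equals $(2-\sqrt2)N+O(1)$. Here generic means that a certain differential polynomial in the entries is nonzero on a dense set. For such matrices, barring breakdown, the first $(1-1/\sqrt2)N+O(1)$ iterations of the algorithm determine all the others. The results concern uniqueness from exact data.

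## 1 Introduction

Let $I\subseteq\mathbb R$ be an open interval and $\mathsf A(t)$ a smooth complex $N\times N$ matrix on $I$. Its time-ordered exponential $\mathsf U(t',t)$ solves
$$
\frac{\partial}{\partial t'}\mathsf U(t',t)=\mathsf A(t')\mathsf U(t',t),\qquad \mathsf U(t,t)=\mathsf{Id},\qquad t'\ge t .
$$
Write $\Theta$ for the Heaviside function $\Theta(t'-t)$ and $\mathsf A\Theta$ for $\mathsf A(t')\Theta(t'-t)$. The ∗-product is
$$
(f*g)(t',t)=\int f(t',\tau)g(\tau,t)\,\mathrm d\tau ,
$$
with identity $1_*=\delta(t'-t)$. Given constant vectors with $\boldsymbol w^H\boldsymbol v=1$, the *∗-moments* of $\mathsf A$ are
$$
m_j(t',t)=\boldsymbol w^H(\mathsf A\Theta)^{*j}\boldsymbol v,\qquad j\ge0 .
$$
They give the Dyson series $\boldsymbol w^H\mathsf U\boldsymbol v=\sum_j\Theta*m_j$.

Giscard and Pozza [1] showed that, barring breakdown, $n$ iterations of their ∗-Lanczos algorithm produce a tridiagonal matrix $\mathsf T_n$ matching $m_1,\dots,m_{2n-1}$. The matrix $\mathsf T_N$ matches all the ∗-moments. The regularity of the coefficients and the breakdowns are studied in [2].

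We ask the inverse question: **how much of $\mathsf A$ is recorded in $\mathsf T_n$?** It turns out that a generic $\mathsf A$ of known size is entirely recorded, up to a constant change of basis, once $n\approx0.293\,N$. This proportion cannot be lowered. For $N=100$, for instance, 62 ∗-moments determine a generic system and 60 do not, whereas a constant matrix requires 199.

### 1.1 Existing results: Partial realization

For constant matrices, the question belongs to partial realization theory [3, 4]. If the classical Lanczos algorithm runs for $N$ steps, the numbers $\boldsymbol w^H\mathsf A^j\boldsymbol v$, $1\le j\le2N-1$, determine the system up to similarity. Fewer do not suffice, because the last diagonal entry of the Jacobi matrix first appears at $j=2N-1$. The Lanczos coefficients are free parameters, and none can be predicted from the preceding ones.

Bilinear and switched systems have analogous theories [5, 6], in which finitely many constant matrices are recovered from the responses to many inputs. Here the unknowns are $N^2$ arbitrary functions, and only the first terms of one scalar Dyson series are given.

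The closest result for this problem is the exactness of $\mathsf T_N$ in [1]. It implies that, barring breakdown, $2N-1$ ∗-moments determine the remaining ones. The similarity between $\mathsf A\Theta$ and $\mathsf T_N$ obtained there is a matrix of distributions. We know of no earlier result that recovers $\mathsf A(t)$ itself from finitely many ∗-moments.

### 1.2 The method: Background

Put $r=N-1$. The first two ∗-moments generically fix the first row and column of $\mathsf A$ up to a change of basis, which leaves $r^2$ unknown functions. The moment $m_{j+2}$ supplies $2r$ further functions of one variable, subject to $j$ relations. Solving
$$
2rK-\tfrac12K(K+1)=r^2
$$
gives $K\approx(2-\sqrt2)r$. This count leads to the lower bound. Most of the work lies in showing that it is attained up to a bounded error, and that uniqueness is then global.

Several ideas come from elsewhere. We use Kalman's uniqueness argument for factorizations of a two-time kernel [7], over a ring of truncated polynomials. Differential algebra is a standard tool for identifiability [8]. The passage from infinitesimal to global uniqueness follows the idea of Connelly's theorem on generic frameworks [9], and the count above has the form of the rank count for cofactor rigidity [10]. Lemma 3.1 uses the Hilbert–Burch matrix of points in the plane [11]. The choice of weights in Section 3 was suggested by degenerations of points to monomial schemes [12].

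### 1.3 Outline

Section 2 states the main result, Theorem 2.1, and converts equality of ∗-moments into a differential system. Sections 3 and 4 prove the uniqueness and non-uniqueness parts. Examples are given in Section 5, open questions in Section 6, and Section 7 concludes.

## 2 The inverse ∗-moment problem

### 2.1 Equivalent systems and the main result

A constant change of basis reduces any pair with $\boldsymbol w^H\boldsymbol v=1$ to $\boldsymbol w=\boldsymbol v=\boldsymbol e_1$, which we assume from now on. Two matrices $\mathsf A,\widehat{\mathsf A}$ are *equivalent* if $\widehat{\mathsf A}(t)=\mathsf G\mathsf A(t)\mathsf G^{-1}$ for a constant invertible $\mathsf G=\operatorname{diag}(1,\mathsf G_0)$. Equivalent matrices have the same ∗-moments.

A *differential polynomial* in some functions is a polynomial in these functions and finitely many of their derivatives. The functions are *differentially independent* over a field if no nonzero differential polynomial with coefficients in that field vanishes on them identically. When no field is mentioned, it is $\mathbb Q$. For example, entire functions whose Taylor coefficients are algebraically independent are differentially independent.

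**Theorem 2.1.** *Let $N\ge3$, $2\le k\le 2N-1$, and $d=2N-k$.*

*(i) Assume $d(d+2)\le2(N-1)(N-2)$. There is a nonzero differential polynomial $P$ with integer coefficients, depending only on $N$ and $k$, with the following property. If $\mathsf A$ is smooth and $P(\mathsf A)$ is nonzero on a dense subset of $I$, then every smooth $N\times N$ matrix on $I$ with the same $m_1,\dots,m_k$ is equivalent to $\mathsf A$.*

*(ii) Assume $d(d-1)>2(N-1)(N-2)$. Let $\mathsf A$ be analytic with differentially independent entries. Then every point of $I$ outside a discrete set has a neighborhood on which infinitely many pairwise inequivalent analytic $N\times N$ matrices have the same $m_1,\dots,m_k$ as $\mathsf A$.*

Part (i) places no genericity assumption on the second matrix. For analytic $\mathsf A$, its hypothesis is simply $P(\mathsf A)\not\equiv0$. In particular, it holds outside a proper algebraic subset of the polynomial matrices of any sufficiently large degree.

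Let $k(N)$ be the least $k$ for which the conclusion of (i) holds, and put
$$
\rho=\left\lfloor\sqrt{(N-1)^2+(N-2)^2}\right\rfloor .
$$

**Corollary 2.2.** *For $N\ge 3$,*
$$
2N-\rho-1\le k(N)\le 2N-\rho+1 .
$$
*Moreover, let $\mathsf A$ be as in Theorem 2.1(i) with $k=2N-\rho+1$. Suppose that $2n-1\ge k$ and that the ∗-Lanczos algorithm produces $\mathsf T_n$ without breakdown. Then every smooth $N\times N$ matrix producing the same $\mathsf T_n$ is equivalent to $\mathsf A$. It therefore has the same subsequent ∗-Lanczos coefficients and the same $\mathsf U_{11}$.*

*Proof.* We have $(N-1)^2+(N-2)^2=2(N-1)(N-2)+1$ and $2\le\rho\le2N-4$. Thus (i) applies to $d=\rho-1$ and (ii) applies to $d=\rho+2$. A matrix as in (ii) satisfies the hypothesis of (i) on every subinterval, whatever $P$ is. This gives both bounds. The last assertion follows from the matching moment property [1]. ∎

Conversely, $m_1,\dots,m_{2n-1}$ determine $\mathsf T_n$ whenever it is defined [1, Section 2.3]. Hence, for $2n-1\le2N-\rho-2$, part (ii) gives inequivalent matrices with the same $\mathsf T_n$.

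### 2.2 Matching ∗-moments through polynomial changes of basis

Put $r=N-1$ and $K=k-2$, so that $d=2r-K$. Write
$$
\mathsf A=\begin{pmatrix}a&c\\ b&\mathsf D\end{pmatrix},
$$
where $b$ is a column, $c$ is a row, and $\mathsf D$ is $r\times r$. The blocks of a second matrix $\widehat{\mathsf A}$ carry hats. A dot or $\partial$ denotes the time derivative. We introduce a constant indeterminate $\lambda$ and write $\equiv$ for equality modulo $\lambda^{K+1}$.

By successive integrations, choose $\mathsf Y=\mathsf{Id}+\lambda\mathsf Y_1+\dots+\lambda^K\mathsf Y_K$ with $\dot{\mathsf Y}\equiv\lambda\mathsf D\mathsf Y$. Define
$$
\varphi=\sum_{j=0}^K\lambda^j\varphi_j\equiv c\,\mathsf Y,\qquad 
\psi=\sum_{j=0}^K\lambda^j\psi_j\equiv\mathsf Y^{-1}b .
$$

**Lemma 2.3.** *The moments $m_1,\dots,m_k$ determine, and are determined by, the function $a$ and the kernel $\varphi(t')\psi(t)$ modulo $\lambda^{K+1}$, for $t'\ge t$.*

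*Proof.* The Schur complement formula gives, as formal series in $\lambda$,
$$
\sum_{j\ge0}\lambda^jm_j=\big(1_*-\lambda a\Theta-\lambda^2\kappa\big)^{*-1},\qquad 
\kappa=\sum_{j\ge0}\lambda^j(c\Theta)*(\mathsf D\Theta)^{*j}*(b\Theta).
$$
Thus $m_1,\dots,m_k$ carry the same information as $a$ and $\kappa$ modulo $\lambda^{K+1}$. The Dyson series of $\lambda\mathsf D$ gives $\kappa(t',t)\equiv\int_t^{t'}\varphi(t')\psi(\tau)\,\mathrm d\tau$ for $t'\ge t$. Differentiating in $t$ finishes the proof. ∎

**Lemma 2.4.** *Suppose that $\mathsf A$ and $\widehat{\mathsf A}$ have the same $m_1,\dots,m_k$. Let $J$ be a subinterval on which the Wronskians of the entries of $b$ and of $c$ have no zero. After replacing $\widehat{\mathsf A}$ by an equivalent matrix, we have $\hat a=a$, $\hat b=b$, $\hat c=c$ on $J$. Moreover, there is a smooth $\Gamma=\mathsf{Id}+\lambda\Gamma_1+\dots+\lambda^K\Gamma_K$ on $J$ with*
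$$
\dot\Gamma\equiv\lambda(\widehat{\mathsf D}\Gamma-\Gamma\mathsf D),\qquad \Gamma b=b,\qquad c\,\Gamma=c. \tag{2.1}
$$

*Proof.* Let $\Phi$ have rows $\partial^i\varphi$ and $\Psi$ have columns $\partial^i\psi$, for $0\le i<r$. Both are invertible modulo $\lambda^{K+1}$. Lemma 2.3 gives $\hat a=a$ and, after differentiation,
$$
\Phi(t')\Psi(t)\equiv\widehat\Phi(t')\widehat\Psi(t),\qquad t'\ge t .
$$
Taking $t'=t$ shows that $\widehat\Phi$ and $\widehat\Psi$ are invertible. Hence $\widehat\Phi(t')^{-1}\Phi(t')\equiv\widehat\Psi(t)\Psi(t)^{-1}$ for all $t'\ge t$ in $J$. Both sides therefore equal a time-independent matrix $\mathsf G(\lambda)$.

Put $\Gamma\equiv\widehat{\mathsf Y}\mathsf G\mathsf Y^{-1}$. It satisfies the differential equation in (2.1), together with $\Gamma b\equiv\hat b$ and $\hat c\,\Gamma\equiv c$. Its constant term is $\mathsf G_0=\mathsf G(0)$. Replace $(\hat b,\hat c,\widehat{\mathsf D},\Gamma)$ by $(\mathsf G_0^{-1}\hat b,\ \hat c\,\mathsf G_0,\ \mathsf G_0^{-1}\widehat{\mathsf D}\mathsf G_0,\ \mathsf G_0^{-1}\Gamma)$. Setting $\lambda=0$ then gives $\hat b=b$ and $\hat c=c$. ∎

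For $K\ge1$, the system (2.1) includes $\widehat{\mathsf D}=\mathsf D+\dot\Gamma_1$. Uniqueness will thus follow from $\Gamma_1=0$.

## 3 Uniqueness above the threshold

In this section we assume $d(d+2)\le2r(r-1)$, which implies $K\ge1$. Until the last step, the entries of $b,c,\mathsf D$ lie in an abstract differential field $\mathcal G$ of characteristic zero. We refer to [13] for differential transcendence degree and its additivity in towers of fields.

### 3.1 Regular triples

Define two sequences by
$$
b_0=b,\quad b_{i+1}=\lambda\mathsf Db_i-\dot b_i,\qquad c_0=c,\quad c_{i+1}=\lambda c_i\mathsf D+\dot c_i . \tag{3.1}
$$
The vectors $b_i$ and $c_i$ have degree at most $i$ in $\lambda$, and their coefficients of $\lambda^i$ are $\mathsf D^ib$ and $c\mathsf D^i$. For a row $u$ and a column $v$ with entries in $\mathcal G[\lambda]$, put
$$
B(u)=\sum_{i\ge0}(ub_i)\,x^{-i-1},\qquad C(v)=\sum_{i\ge0}(c_iv)\,x^{-i-1}.
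$$
Give $\lambda$ weight 1 and $x$ weight 2. The weight $\operatorname{wt}$ of a series is the largest weight of its monomials, with $\operatorname{wt}0=-\infty$.

We call $(b,c,\mathsf D)$ *regular* if:

- each of the families $(\mathsf D^ib)_{i<r}$ and $(c\mathsf D^i)_{i<r}$ is linearly independent over $\mathcal G$;
- $\operatorname{wt}B(u)\ge-K$ and $\operatorname{wt}C(v)\ge-K$ for all nonzero $u,v$.

Looking at leading coefficients in $\lambda$, the first condition implies
$$
u\ne0\ \Longrightarrow\ \deg(ub_i)=\deg u+i\quad\text{for some }i<r, \tag{3.2}
$$
and likewise for $c_iv$.

**Lemma 3.1.** *If the entries of $b,c,\mathsf D$ are differentially independent, then $(b,c,\mathsf D)$ is regular.*

*Proof.* It suffices to treat $b$. The conditions on $c$ follow by transposing and replacing $\partial$ with $-\partial$.

When (3.2) holds, $\operatorname{wt}B(u)<-K$ forces $\deg u\le r$. For $u$ of degree at most $r$, this inequality is a homogeneous linear system in the finitely many coefficients of $u$. Its coefficients are integer differential polynomials in $b,\mathsf D$. It is therefore enough to find one smooth pair $(b,\mathsf D)$ for which both conditions hold at $t=0$. The Krylov determinant and some maximal minor of the linear system are then nonzero differential polynomials, so they do not vanish on differentially independent entries.

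Choose a set $Z$ of $\binom r2$ points in the complex $(x,\lambda)$-plane such that neither of the following spaces contains a nonzero polynomial vanishing on $Z$:

- the polynomials of total degree at most $r-2$;
- the polynomials of weight less than $d$.

A general set has this property, since the two spaces have dimensions $\binom r2$ and $\lfloor(d+1)^2/4\rfloor\le\binom r2$.

By interpolation, for $0\le i<r$ there is a unique polynomial vanishing on $Z$ of the form
$$
y_i=x^i\lambda^{r-1-i}+(\text{terms of total degree}\le r-2).
$$
Every polynomial of degree at most $r-1$ that vanishes on $Z$ is a constant linear combination of the $y_i$. This applies to $xy_i-\lambda y_{i+1}$ for $i\le r-2$.

Let $y$ be the column of the $y_i$, let $\mathsf S$ be the upper shift matrix, and let $\boldsymbol e$ be the last basis vector of $\mathbb C^r$. We obtain a constant matrix $\Omega$, with zero last row, such that
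$$
(x\,\mathsf{Id}-\Omega-\lambda\mathsf S)\,y=x\,y_{r-1}\,\boldsymbol e . \tag{3.3}
$$
Take $b(t)=\exp(-t\Omega)\boldsymbol e$ and $\mathsf D(t)=\exp(-t\Omega)\,\mathsf S\exp(t\Omega)$. The vectors $\mathsf S^i\boldsymbol e$, $i<r$, form a basis, and $b_i(0)=(\Omega+\lambda\mathsf S)^i\boldsymbol e$. By (3.3), at $t=0$ we have
$$
x\,y_{r-1}\,B(u)=uy .
$$
For $u\neq0$, the polynomial $uy$ is nonzero, as its terms of highest total degree show. It vanishes on $Z$, so its weight is at least $d$. Since $\operatorname{wt}(xy_{r-1})=2r$, we get $\operatorname{wt}B(u)\ge d-2r=-K$. ∎

### 3.2 The linearized problem

Let $\mathcal M=\mathcal G((\xi^{-1}))$ be the space of formal Laurent series in $\xi^{-1}$. Put $\nabla=\xi+\partial$, where $\partial$ acts on the coefficients. One may think of $\mu\in\mathcal M$ as the amplitude of a perturbation $e^{\xi t}\mu$ with $\xi$ large. For $g\in\mathcal G$ we have $\nabla(g\mu)=\dot g\mu+g\nabla\mu$.

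Every operator $\sum_{i\le n}g_i\nabla^i$ with $g_n\ne0$ is bijective on $\mathcal M$. Indeed, it is multiplication by $g_n\xi^n$ plus terms that raise the degree in $\xi$ by at most $n-1$.

**Proposition 3.2.** *Let $(b,c,\mathsf D)$ be regular. Let $\mathsf X=\lambda\mathsf X_1+\dots+\lambda^K\mathsf X_K$, with $\mathsf X_j\in\mathcal M^{r\times r}$, satisfy*
$$
\nabla\mathsf X_{j+1}=\mathsf D\mathsf X_j-\mathsf X_j\mathsf D,\qquad 1\le j<K. \tag{3.4}
$$
*If $c\mathsf X=0$ and $\mathsf Xb$ does not depend on $\xi$, then $\mathsf X=0$.*

*Proof.* **Step 1: extension.** Since $\nabla$ is bijective, we can impose (3.4) for all $j\ge1$. This extends $\mathsf X$ to a series in $\lambda$ with
$$
\nabla\mathsf X=\lambda(\mathsf D\mathsf X-\mathsf X\mathsf D)+\lambda\mathsf E,\qquad \mathsf E=\nabla\mathsf X_1 .
$$
There is an integer $h$ with $\deg_\xi\mathsf X_j\le h-j$ for all $j$. Hence $\mathsf X=\sum_{l<h}\mathsf X^{[l]}\xi^l$, where $\mathsf X^{[l]}$ is a polynomial in $\lambda$, divisible by $\lambda$ and of degree at most $h-l$.

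Put $u_l=c\mathsf X^{[l]}$ and $v_l=\mathsf X^{[l]}b$. By hypothesis, all of these except possibly $v_0$ are divisible by $\lambda^{K+1}$. Regularity gives
$$
\operatorname{wt}B(u_l)\ge1\ \text{ if }u_l\ne0,\qquad \operatorname{wt}C(v_l)\ge1\ \text{ if }v_l\neq0\text{ and }l\ne0 . \tag{3.5}
$$

**Step 2: a relation between the $u_l$ and the $v_l$.** Let $L=\lambda\mathsf D-\nabla$ act on columns. By (3.1), $L(\mathsf Xb_i)=\mathsf Xb_{i+1}-\lambda\mathsf Eb_i$. Therefore
$$
\mathsf Xb_n-L^n(\mathsf Xb)=\lambda\sum_{i<n}L^{n-1-i}(\mathsf Eb_i), \tag{3.6}
$$
and the right side has degree at most $n$ in $\lambda$. Also, $c_iLz=c_{i+1}z-\nabla(c_iz)$ for every column $z$, so
$$
cL^nz=\sum_{i\le n}\binom ni(-\nabla)^{n-i}(c_iz). \tag{3.7}
$$

Define $\mathcal B=\sum_l\xi^lB(u_l)$ and $\mathcal C=\sum_l\xi^lC(v_l)$. Let $\mathcal S$ be the substitution $x\mapsto x+\nabla$, that is,
$$
\mathcal S(\mu x^{-i-1})=\sum_{n\ge i}\binom ni\big((-\nabla)^{n-i}\mu\big)x^{-n-1}.
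$$
Call a monomial $\lambda^jx^{-p}\xi^l$ *negligible* if $p>j$. By (3.6) and (3.7), the series $\mathcal B-\mathcal S\mathcal C$ contains only negligible monomials.

Let $\mathcal C^\circ$ be obtained from $\mathcal C$ by deleting the negligible monomials with $l=0$. The map $\mathcal S$ sends a negligible monomial to a sum of negligible monomials. Hence $\mathcal B-\mathcal S\mathcal C^\circ$ also contains only negligible monomials.

**Step 3: $\mathcal C^\circ=0$.** Suppose not, and give $\xi$ weight 2. A monomial $\lambda^jx^{-p}\xi^l$ of $\mathcal B$ or $\mathcal C^\circ$ has $j\le h-l+p-1$, so its weight is less than $2h$. Let $\omega$ be the largest weight occurring in either series. Fix $j$ such that $\lambda^j$ occurs in a monomial of weight $\omega$. Note that $j\ge1$.

Take the coefficients of $\lambda^j$ in the parts of weight $\omega$ of $\mathcal B$ and $\mathcal C^\circ$, and set $\xi=1$. Call the results $F(x)$ and $H(x)$. They are not both zero, because $p$ determines $l$ once $j$ and $\omega$ are fixed. In $\mathcal S$, the terms involving $\partial$ lower the weight. Step 2 thus gives $F(x)-H(x+1)=O(x^{-j-1})$ as series at infinity, or equivalently
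$$
H(x)-F(x-1)=O(x^{-j-1}). \tag{3.8}
$$

Put $s=\lfloor(j-1)/2\rfloor$. A monomial $\lambda^jx^{-p}\xi^l$ of weight $\omega$ in $\mathcal B$ satisfies $j-2p=\operatorname{wt}B(u_l)$, by maximality of $\omega$. Then (3.5) gives $p\le s$. The same holds in $\mathcal C^\circ$ when $l\ne0$. For $l=0$ there is at most one monomial, and it has $p\le j$. Consequently
$$
H(x)=H_0(x)+\eta x^{-p},
$$
where $F$ and $H_0$ are combinations of $x^{-1},\dots,x^{-s}$, and either $\eta=0$ or $s<p\le j$.

Assume the second alternative. Since $(x-1)^sF(x-1)$ is a polynomial, (3.8) shows that the coefficients of $x^{-1},\dots,x^{-(j-s)}$ in $(x-1)^sH(x)$ vanish. Take $q=\max(s+1,\,p-s)$. Then $s<q\le j-s$ and $0\le p-q\le s$. The coefficient of $x^{-q}$ is $\pm\eta\binom{s}{p-q}$, so $\eta=0$ in this case too.

Now $x^s(x-1)^s\big(H(x)-F(x-1)\big)$ is a polynomial. By (3.8) it is $O(x^{2s-j-1})$, so it is zero. The rational functions $H(x)$ and $F(x-1)$ are therefore equal. They have no common pole and vanish at infinity, so both are zero. This is a contradiction.

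**Step 4: conclusion.** From $\mathcal C^\circ=0$ we get $v_l=0$ for $l\ne0$, and $\deg(c_iv_0)\le i$ for all $i$. By (3.2), $v_0$ is constant in $\lambda$. It is divisible by $\lambda$, so $v_0=0$. Hence $\mathsf Xb=0$.

By (3.6), $\mathsf X^{[l]}b_n$ now has degree at most $n$ for all $l$ and $n$. Applying (3.2) to each row of $\mathsf X^{[l]}$ gives $\mathsf X^{[l]}=0$ in the same way. ∎

The case $\mathsf Xb=0$ of this proposition expresses infinitesimal uniqueness. Allowing any $\mathsf Xb$ independent of $\xi$ is what will exclude distant solutions of (2.1).

### 3.3 From the linearized problem to global uniqueness

A *variation over* a differential subfield $\mathcal K\subseteq\mathcal G$ is a derivation $\epsilon:\mathcal G\to\mathcal M$ that vanishes on $\mathcal K$ and satisfies $\epsilon(\dot g)=\nabla\epsilon(g)$.

**Lemma 3.3.** *If $z_1,\dots,z_n\in\mathcal G$ are differentially independent over $\mathcal K$, there is a variation over $\mathcal K$ taking any prescribed values in $\mathcal M$ on the $z_i$.*

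*Proof.* The Kähler differentials of $\mathcal G$ over $\mathcal K$ form a left module over the ring $\mathcal G[\partial]$ of differential operators, with $\partial(\mathrm dg)=\mathrm d\dot g$ [14]. In characteristic zero, algebraically independent elements have linearly independent differentials. So the $\mathrm dz_i$ generate a free submodule, and the prescribed values define a module homomorphism from it to $\mathcal M$, where $\partial$ acts as $\nabla$.

Every left ideal of $\mathcal G[\partial]$ is principal, and every nonzero operator is surjective on $\mathcal M$. By Baer's criterion, $\mathcal M$ is an injective module. Extend the homomorphism to all differentials and compose it with $\mathrm d$. ∎

**Proposition 3.4.** *Suppose that (2.1) holds in $\mathcal G$, with $\Gamma=\mathsf{Id}+\lambda\Gamma_1+\dots+\lambda^K\Gamma_K$. If the entries of $b,c,\mathsf D$ are differentially independent, then $\Gamma=\mathsf{Id}$.*

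*Proof.* The triple $(b,c,\mathsf D)$ is regular by Lemma 3.1. Let $\epsilon$ be a variation with $\epsilon c=0$ and $\epsilon\widehat{\mathsf D}=0$. Let $\mathsf X$ be the truncation of $\Gamma^{-1}\epsilon\Gamma$ at degree $K$. It is divisible by $\lambda$. Applying $\epsilon$ to (2.1) gives
$$
\nabla\mathsf X\equiv\lambda(\mathsf D\mathsf X-\mathsf X\mathsf D)-\lambda\,\epsilon\mathsf D,\qquad c\mathsf X=0,\qquad \mathsf Xb\equiv(\Gamma^{-1}-\mathsf{Id})\,\epsilon b . \tag{3.9}
$$
In particular, $\mathsf X$ satisfies (3.4).

First let $\mathcal K$ be the differential field generated by the entries of $b,c,\widehat{\mathsf D}$. For any variation over $\mathcal K$, Proposition 3.2 gives $\mathsf X=0$, and hence $\epsilon\mathsf D=0$. By Lemma 3.3, every entry of $\mathsf D$ is differentially algebraic over $\mathcal K$. So $\mathcal K$ has differential transcendence degree at least $r^2+2r$ over $\mathbb Q$. Its $r^2+2r$ generators are therefore differentially independent.

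Lemma 3.3 now provides, for each basis vector $\boldsymbol e_i$, a variation with
$$
\epsilon c=0,\qquad \epsilon\widehat{\mathsf D}=0,\qquad\epsilon b=\boldsymbol e_i .
$$
By (3.9), $\mathsf Xb\equiv(\Gamma^{-1}-\mathsf{Id})\boldsymbol e_i$, which does not depend on $\xi$. Proposition 3.2 gives $\mathsf X=0$. Thus $\Gamma^{-1}\boldsymbol e_i\equiv\boldsymbol e_i$ for all $i$. ∎

*Proof of Theorem 2.1(i).* Regard the entries of $b,c,\mathsf D,\Gamma_1,\dots,\Gamma_K$ as differential indeterminates. Let $\mathcal F$ be the differential field generated over $\mathbb Q$ by $b,c,\mathsf D$. With $\widehat{\mathsf D}=\mathsf D+\dot\Gamma_1$, the equations (2.1) generate a differential ideal $\mathfrak a$ in the ring of differential polynomials in the $\Gamma_j$ over $\mathcal F$.

A prime differential ideal containing $\mathfrak a$ yields a solution of (2.1) in the fraction field of the quotient. By Proposition 3.4, it contains the entries of $\Gamma_1$. In a differential $\mathbb Q$-algebra, the radical of a differential ideal is the intersection of the prime differential ideals containing it [15]. Hence a power of each entry of $\Gamma_1$ lies in $\mathfrak a$.

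Clearing denominators, we obtain a nonzero integer differential polynomial $P_0(b,c,\mathsf D)$ and an exponent $\nu$ with the following property. Each $P_0\cdot\big((\Gamma_1)_{ij}\big)^\nu$ is a combination of the equations (2.1) and their derivatives, with differential polynomials as coefficients. These identities remain valid for smooth functions. Let $P$ be the product of $P_0$ and the Wronskians of $b$ and $c$.

Suppose that $P(\mathsf A)$ is nonzero on a dense set and that $\widehat{\mathsf A}$ has the same $m_1,\dots,m_k$. Lemma 2.4 applies on each component $J$ of $\{P(\mathsf A)\ne0\}$, and the identities above force $\Gamma_1=0$. So $\widehat{\mathsf A}$ is equivalent to $\mathsf A$ on $J$, through a constant matrix $\operatorname{diag}(1,\mathsf G_J)$.

Finally, let the component $J_1$ lie to the left of $J_2$. Lemma 2.3 at $\lambda=0$ gives
$$
c(t')\big(\mathsf G_{J_2}^{-1}\mathsf G_{J_1}-\mathsf{Id}\big)b(t)=0,\qquad t\in J_1,\ t'\in J_2 .
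$$
Since the Wronskians do not vanish, $\mathsf G_{J_1}=\mathsf G_{J_2}$. The equivalence extends to $I$ by continuity. ∎

## 4 Non-uniqueness below the threshold

*Proof of Theorem 2.1(ii).* The hypothesis $d(d-1)>2r(r-1)$ implies $K<r$. We work with differential fields of meromorphic functions on $I$. Let $\mathcal L$ be generated over $\mathbb Q$ by the entries of $b,c,\mathsf D,\mathsf Y_1,\dots,\mathsf Y_K$. Let $\mathcal H\subseteq\mathcal L$ be generated by the entries of $\varphi_j,\psi_j$ for $0\le j\le K$. It contains the entries of $c=\varphi_0$ and $b=\psi_0$.

**Counting.** By (3.1), $\partial^n\varphi\equiv c_n\mathsf Y$. Thus $(\partial^n\varphi)\psi\equiv c_nb$, which has degree at most $n$ in $\lambda$. Taking the coefficient of $\lambda^j$ gives
$$
(\partial^nc)\,\psi_j=-\sum_{i=1}^j(\partial^n\varphi_i)\,\psi_{j-i},\qquad 0\le n<j\le K .
$$
The first $j$ entries of $c$ have a nonzero Wronskian. These $j$ equations therefore express the first $j$ entries of $\psi_j$ through its other entries, the earlier $\psi_i$, and derivatives of the $\varphi_i$.

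So $\mathcal H$ has differential transcendence degree at most $2r+2rK-\frac12K(K+1)$. That of $\mathcal L$ is at least $2r+r^2$. The difference is at least
$$
r^2-2rK+\tfrac12K(K+1)=\tfrac12d(d-1)-r(r-1)>0. \tag{4.1}
$$

Choose a maximal family $z$ of entries of $\mathsf D$ that is differentially independent over $\mathcal H$. Let $\mathcal K$ be the differential field generated by $\mathcal H$ and $z$. The $\mathsf Y_j$ are iterated integrals of $\mathsf D$, so all generators of $\mathcal L$ are differentially algebraic over $\mathcal K$. By (4.1), the family $z$ is nonempty.

**Deformation.** In characteristic zero, finitely many differentially algebraic elements and their derivatives generate a finitely generated field extension. Hence $\mathcal L=\mathcal K(y_1,\dots,y_p,\theta)$, where the $y_i$ are algebraically independent over $\mathcal K$, and $\theta$ has a monic minimal polynomial $f$ over $\mathcal K(y)$.

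Consider the polynomial ring $\mathcal O_0=\mathcal H[z,\dot z,\ddot z,\dots,y]$. Choose a nonzero $q\in\mathcal O_0$ such that $f$ has coefficients in $\mathcal O_0[1/q]$, and such that
$$
\mathcal O=\mathcal O_0[1/q][\theta]\cong\mathcal O_0[1/q][T]/(f)
$$
contains the $\dot y_i$, $\dot\theta$, and the entries of $\mathsf D$ and of the $\mathsf Y_j$. The ring $\mathcal O$ is closed under differentiation.

Fix expressions for these finitely many elements. Exclude the points where $y$, $\theta$, or a coefficient from $\mathcal H$ occurring in $f$, $q$ or these expressions has a pole. Exclude also the zeros of $q$ and of $(\partial f/\partial T)(\theta)$. The excluded set is discrete. Let $t_0$ be any other point.

Put $\hat z=z+\varepsilon g$, where $g\neq0$ is an analytic vector and $\varepsilon$ is small. By the implicit function theorem, the equation $f=0$ determines $\hat\theta$ near $\theta$ as an analytic function of $t,\varepsilon,\hat y$. The expressions for the $\dot y_i$ then become an analytic system of ordinary differential equations for $\hat y$. Solve it with $\hat y(t_0)=y(t_0)$, on a neighborhood $J$ of $t_0$ common to all small $\varepsilon$.

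Substituting $(\hat z,\hat y,\hat\theta)$ defines an $\mathcal H$-algebra homomorphism $\pi$ from $\mathcal O$ to the meromorphic functions on $J$. By construction, $\pi$ commutes with differentiation on $\mathcal O_0[1/q]$. It does so on $\theta$ as well, as one sees by differentiating $f(\theta)=0$. Hence the analytic matrices $\widehat{\mathsf D}=\pi\mathsf D$ and $\widehat{\mathsf Y}=\pi\mathsf Y$ satisfy
$$
\partial\widehat{\mathsf Y}\equiv\lambda\widehat{\mathsf D}\widehat{\mathsf Y},\qquad c\,\widehat{\mathsf Y}\equiv\varphi,\qquad\widehat{\mathsf Y}^{-1}b\equiv\psi .
$$
By Lemma 2.3, replacing $\mathsf D$ with $\widehat{\mathsf D}$ preserves $m_1,\dots,m_k$ on $J$.

Different values of $\varepsilon$ give different matrices. An equivalence between two of them would satisfy $\mathsf G_0b=b$. This forces $\mathsf G_0=\mathsf{Id}$, because the entries of $b$ are linearly independent. The matrices are therefore pairwise inequivalent. ∎

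**Remark 4.1.** The same thresholds hold for Schrödinger equations, where $\mathsf A^H=-\mathsf A$. Skew-Hermitian matrices are a real form of $\mathbb C^{N\times N}$, so $P$ does not vanish identically on skew-Hermitian systems, and (i) applies to generic ones. In (ii), normalize $\mathsf Y=\mathsf{Id}$ at one point, so that $\psi_j=-\varphi_j^H$. Replace the generators of $\mathcal H$ and $\mathcal L$ by their real and imaginary parts, which does not change the transcendence degrees. The deformation can then be taken real, and the resulting matrices are skew-Hermitian.

## 5 Examples

**Example 5.1 (Three moments in size three).** Consider
$$
\mathsf A=\begin{pmatrix}0&1&t\\1&0&0\\t&0&0\end{pmatrix},\qquad
\widehat{\mathsf A}=\begin{pmatrix}0&1&t\\1&2t&-1\\t&-1&0\end{pmatrix}.
$$
They have the same $a,b,c$, and
$$
c(t')\Big(\int_t^{t'}\widehat{\mathsf D}(\tau)\,\mathrm d\tau\Big)b(t)=(t'^2-t^2)-(t+t')(t'-t)=0 .
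$$
By Lemma 2.3 they share $m_1,m_2,m_3$, and hence $\mathsf T_2$. Their traces differ, so they are inequivalent.

**Example 5.2 (The exact value for $N=3$).** Theorem 2.1 gives $k(3)\in\{4,5\}$. To decide between the two, take $K=2$ and work where $cb$ and both Wronskians are nonzero. Locally choose a column $p$ and a row $q$ with $cp=0$, $qb=0$, $qp=1$. Put
$$
\sigma_1=\frac{q\mathsf Db}{q\dot b},\qquad\sigma_2=\frac{c\mathsf Dp}{\dot cp}.
$$
The system (2.1) says that $\Gamma_1=f\,pq$ and $\Gamma_2=g\,pq$ for scalar functions $f,g$, and that
$$
\dot\Gamma_2=\mathsf D\Gamma_1-\Gamma_1\mathsf D+\dot\Gamma_1\Gamma_1 .
$$
Multiplying on the right by $b$, multiplying on the left by $c$, and taking the trace give, respectively,
$$
g=\sigma_1f,\qquad g=f^2-\sigma_2f,\qquad\dot g=f\dot f .
$$
Wherever $f\ne0$, it follows that $f=\sigma_1+\sigma_2$ and $\partial(\sigma_1^2-\sigma_2^2)=0$. This is a nontrivial differential equation for $\mathsf A$, since $q\mathsf Db$ and $c\mathsf Dp$ are independent linear forms in $\mathsf D$. So $\Gamma_1=0$ generically. The end of the proof of Theorem 2.1(i) then gives $k(3)=4$.

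**Example 5.3 (Larger sizes).** The two inequalities of Theorem 2.1 give the following values.

| $N$ | Moments for a constant matrix | $k(N)$ | Iterations sufficient in Corollary 2.2 |
|---|---|---|---|
| 10 | 19 | 8 or 9 | 5 |
| 100 | 199 | 61 or 62 | 32 |
| 1000 | 1999 | 588 or 589 | 295 |

## 6 Outlook: Reconstruction and structured systems

Theorem 2.1 leaves at most two values of $k$ undecided for each $N$. The count (4.1) and Example 5.2 suggest that $k(N)$ is the least $k$ with $d(d-1)<2(N-1)(N-2)$. We have not proved this.

The polynomial $P$ comes from an elimination argument and has not been computed in general. The proof gives neither a practical reconstruction of $\mathsf A$ from $\mathsf T_n$ nor a stability estimate. Both would be needed to turn Corollary 2.2 into a numerical saving.

Structured families also need a separate analysis. If $\mathsf A(t)=\mathsf A_0+f(t)\mathsf A_1$ and $N\ge4$, the Wronskian of $b$ vanishes identically, so Theorem 2.1(i) does not apply.

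## 7 Conclusion

For a generic smooth system of known size $N$, the number of ∗-moments needed to determine it up to a constant similarity is $(2-\sqrt2)N+O(1)$, against $2N-1$ for a constant matrix. Unlike the classical Lanczos coefficients, the ∗-Lanczos coefficients of such a system are strongly dependent. Barring breakdown, a leading block of $\mathsf T_N$ of size $(1-1/\sqrt2)N+O(1)$ determines the whole tridiagonal matrix.
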